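# Parameter-free regret bounds for all weightings of the rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex function without any Lipschitz assumption. We ask whether a single trajectory can satisfy the regret bound of AdaGrad for every weighting of the rounds, and in particular on every subset of rounds chosen in hindsight. On $\mathbb R^d$ we give an algorithm that does so without knowing the optimal value, the horizon or the distance to the optimum. It loses a factor of order $\sqrt{\log\rho/\log\log\rho}$, where $\rho$ is the ratio of that distance to an initial guess, and this factor is optimal. Under general convex constraints, the factor also depends doubly logarithmically on the horizon and on the range of the subgradient norms. The algorithm reads function values, and this is necessary: no method that sees only subgradients achieves a universal constant, even if the distance is known up to a factor $\sqrt2$.

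## 1 Introduction

Let $f$ be a convex function on a closed convex set $\Theta\subseteq\mathbb R^d$, with a minimizer $x_*$ and minimum $f_*$. A first-order method queries points $x_1,x_2,\dots$ and receives subgradients $g_1,g_2,\dots$ Given a guess $\gamma_0>0$, put
$$D=\|x_1-x_*\|\vee\gamma_0,\qquad \rho=D/\gamma_0,\qquad S_T=\sum_{t\le T}\|g_t\|^2 .$$
The Free AdaGrad algorithm of Chzhen, Giraud and Stoltz [CGS23] knows neither $D$ nor $T$. With $\bar S=\mathrm e(1+S_{T+1})$, it satisfies
$$\sum_{t\le T}\big(f(x_t)-f_*\big)\lesssim D\sqrt{\log(2\rho)\,\bar S\log\bar S}\;(1+\log\log\bar S).\tag{1}$$

This bound allows subgradients of any size, and it gives all rounds the same weight. As a result, one very large subgradient makes it uninformative about all the other rounds. The algorithm suffers too. Take $f(x)=\max\{5-Mx,|x-4|\}$ and $x_1=0$. For fixed $T$ and large $M$, the iterates $x_2,\dots,x_T$ of Free AdaGrad stay in $[5/M,1]$. On these rounds $|g_t|=1$, yet the regret is at least $3(T-1)$.

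We therefore ask for a trajectory such that, for some $C$ independent of $T$,
$$\sum_{t\le T}w_t\big(f(x_t)-f_*\big)\le C\,D\sqrt{\sum_{t\le T}w_t^2\|g_t\|^2}\qquad\text{for all }w_1,\dots,w_T\ge0.\tag{2}$$
The weights may depend on the whole run. With indicator weights, (2) says that each set of rounds pays only for its own subgradients. Online convex optimization admits no such bound: against random signs, the rounds with positive regret add up to a linear amount. For a fixed function the question makes sense.

By the Cauchy–Schwarz inequality and its equality case, (2) is equivalent to $P_T\le C^2D^2$, where
$$P_T=\sum_{t\le T}\frac{(f(x_t)-f_*)^2}{\|g_t\|^2},\qquad 0/0=0 .$$
If $f_*$ is known, Polyak's step size gives $P_T\le\|x_1-x_*\|^2$ [Pol69]. Our aim is to bound $P_T$ with no prior information.

**Main contributions.**

1. We give an algorithm, with inputs $x_1$ and $\gamma_0$ only, that satisfies (2) on $\mathbb R^d$ with $C^2$ of order $\log\rho/\log\log\rho$. It also handles constraints, at a small extra cost.
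2. We show that this dependence on $\rho$ is optimal.
3. We show that function values are necessary for (2), even when $\rho\le\sqrt2$.

**Notation.** The norm is Euclidean, $\operatorname{Proj}_K$ is the projection onto $K$, and $a\vee b=\max\{a,b\}$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. For $z\ge1$ let
$$\Lambda(z)=\max\{j\ge1:\ j!\le z\},$$
so that $\Lambda(z)\sim\log z/\log\log z$. Since $(i+j)!\ge i!\,j!$, we have $\Lambda(zz')\le\Lambda(z)+\Lambda(z')+1$.

## 2 Main result

**Assumption 1.** The set $\Theta$ is closed and convex, and $f$ is convex on $\Theta$ with a minimizer $x_*$. A query at $x\in\Theta$ returns $f(x)$ and a vector $g$ such that $f(u)\ge f(x)+\langle g,u-x\rangle$ for all $u\in\Theta$.

Every query counts as a round. After each query the algorithm updates the best value, the cutting-plane model and two sets:
$$F=\min_s f(x_s),\qquad m(u)=\max_s\big\{f(x_s)+\langle g_s,u-x_s\rangle\big\},$$
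$$K=\{u\in\Theta:\ m(u)\le F\},\qquad Q=\{u\in\mathbb R^d:\ m(u)\ge F\}.$$
The set $K$ is closed and convex, shrinks over time and contains $x_*$. The set $Q$ is a finite union of half-spaces, and $f\ge F$ on $Q\cap\Theta$.

A global *clock* $W$ accumulates terms $\|g\|^{-2}$. After a query at $x$, the instruction $\mathrm{Step}(b)$ replaces $x$ by $\operatorname{Proj}_\Theta(x-bg/\|g\|^2)$. If a query returns $g=0$, the algorithm repeats that optimal point forever.

> **Algorithm 1.** Input: $x_1\in\Theta$ and $\gamma_0>0$.
>
> 1. Query $x_1$. Set $W=\|g_1\|^{-2}$, $o=y=x_1$, $h=\beta=\gamma_0$ and $n=1$.
> 2. Start an *epoch*: set $c=o$ and $\eta=\beta/\sqrt n$. Run the following *phase* $n$ times, unless (e) stops the loop.
>    - (a) Set $r=h+\|c-y\|$.
>    - (b) Set $y=\mathrm{Probe}(c,r)$. If $\operatorname{dist}(c,K)\le r$, halve $r$ and repeat (b).
>    - (c) Set $h=\mathrm{Expand}(y,\ \eta+\|y-c\|)$.
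>    - (d) Replace $c$ by $\operatorname{Proj}_K(c-\eta g/\|g\|)$, where $g$ is a subgradient received at $c$ in (b).
>    - (e) If $\operatorname{dist}(o,K)>2\beta$, stop the loop.
> 3. If $\operatorname{dist}(o,K)>2\beta$, set $\beta=\operatorname{dist}(o,K)$. Otherwise replace $(n,\beta)$ by $(4n,\beta/2)$. In both cases, replace $o$ by $\operatorname{Proj}_K(o)$ and go to 2.

> **Probe$(c,r)$.** Set $W_0=W$, $\Delta=r/\sqrt{W_0}$ and $x=c$. Repeat:
>
> 1. Query $x$ and add $\|g\|^{-2}$ to $W$. If $W\ge2W_0$, return the best point queried in this call.
> 2. Do $\mathrm{Step}(f(x)-F+\Delta)$.

> **Expand$(y,\varepsilon)$.** Set $W_0=W$, $\Delta=(f(y)-F)\vee(\varepsilon/\sqrt{W_0})$, $x=y$ and $J=0$. Throughout, $h$ denotes $\Delta\sqrt{W_0}$. Repeat:
>
> 1. Query $x$ and set $\ell=f(y)-f(x)$. If $W+\|g\|^{-2}\ge2W_0$, add $\|g\|^{-2}$ to $W$ and return $h$.
> 2. If $\ell\le2\Delta$, add $\|g\|^{-2}$ to $W$ and do $\mathrm{Step}((2\Delta-\ell)\vee\Delta)$. Otherwise call the query *discarded* and add $1$ to $J$.
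> 3. If $\ell>\Delta$, do the following.
>    - *Dilation.* With $\mu=2\sqrt{1+J}\,\ell/\Delta$, replace $\Delta$ by $\mu\Delta$ and $x$ by $\operatorname{Proj}_\Theta(y+\mu(x-y))$.
>    - *Hop.* Let $x'$ be a point of $Q$ nearest to $x$. If $x'\in\Theta$ and $\|x'-x\|\le100\sqrt{\varepsilon h}$, replace $x$ by $x'$.

Discarded queries still update $F$ and $m$, and still count in $P_T$.

**Theorem 1.** *Under Assumption 1 with $\Theta=\mathbb R^d$, Algorithm 1 satisfies $P_T\lesssim D^2\Lambda(\rho)$ for all $T$. Equivalently, for all $T$ and all nonnegative weights,*
$$\sum_{t\le T}w_t\big(f(x_t)-f_*\big)\lesssim D\sqrt{\Lambda(\rho)\sum_{t\le T}w_t^2\|g_t\|^2}.$$
*For a general $\Theta$, the same holds with $\Lambda(\rho N_T)$ in place of $\Lambda(\rho)$, where*
$$N_T=\min\Big\{T,\ 1+\log_2\sum_{t\le T}\frac{\|g_1\|^2}{\|g_t\|^2}\Big\}.$$

Parameter-free online algorithms bound the unweighted regret when a gradient bound is known [OP16, CO18]. Without such a bound they must pay extra terms [CB17, MK20]; see [CM24, GKO26] for recent algorithms. The bound (1) shows that these terms disappear for a fixed function. Online methods can also compete on all intervals [DGS15], or on a prescribed family of weightings at a cost logarithmic in its size [BM07]. For the family of all subsets, that cost makes the bound trivial.

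Other methods are designed for one weighting. Levy [Lev17] uses the weights $\|g_t\|^{-1}$ or $\|g_t\|^{-2}$, and our clock is the sum of the latter. Orabona [Ora23] combines the former with parameter-free learners. The methods of [CH22, DM23, IHC23] bound the error of one output point, for which a better dependence on $\rho$ is possible [CH22].

Bounds on $P_T$ itself are known for Polyak's step size; see [OD25] for a recent account. Variants that do not know $f_*$ give convergence [GK99] or a bound for the best iterate [HK19]. We know of no published method that keeps $P_T$ bounded without $f_*$.

Several ingredients are borrowed. Probe uses the target-level step of [GK99], and projections onto $K$ come from level methods [LNN95]. Raising a scale after a distance test is the idea of [CGS23]. The closest tool is due to Jiang, Tang and Zhang [JTZ26], who reuse an affine minorant when the target decrease is doubled. Our dilation does the same with gradient steps. The new elements are the summation over phases and the hops, which remove all dependence on $T$.

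## 3 Warm-up: an idealized run

We call $(f(x_t)-f_*)^2/\|g_t\|^2$ the *cost* of query $t$. The first query costs at most $D^2$. Split the other rounds into phases $1,\dots,N$, and let $W_k,F_k,m_k$ be the clock, best value and model at the start of phase $k$. Let $c_1=x_1$, and let $c_{k+1}$ be the projection of $c_k$ onto $K$ at the end of phase $k$.

> **Idealized setup**
> 1. The clock counts every query and exactly doubles in each phase.
> 2. The values $f(x_t)$ never increase.
> 3. For all $k$ and $u\in\Theta$, we have $\sqrt{W_k}\,(F_k-m_k(u))\le\|u-c_k\|$.

We use the following form of Hardy's inequality.

**Lemma 1.** *Let $W_{k+1}\ge2W_k>0$, $\delta_{N+1}=0$, and $0\le\delta_k\le\delta_{k+1}+s_k/\sqrt{W_k}$ for $k\le N$. Then $\sum_kW_k\delta_k^2\le12\sum_ks_k^2$.*

*Proof.* The numbers $v_k=\sqrt{W_k}\,\delta_k$ satisfy $v_k\le s_k+v_{k+1}/\sqrt2$. Hence $\|v\|\le\|s\|+\|v\|/\sqrt2$. ∎

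**Bounding the moves.** Redefine $c_{N+1}=x_*$ and $F_{N+1}=f_*$, and put $p_k=\|c_{k+1}-c_k\|$. Since $x_*\in K$, we have $\|c_{k+1}-x_*\|^2\le\|c_k-x_*\|^2-p_k^2$. Thus $\sum_kp_k^2\le D^2$.

**Bounding the cost.** We have $m_k(c_{k+1})\le F_{k+1}$, so item 3 gives $F_k-F_{k+1}\le p_k/\sqrt{W_k}$. By items 1 and 2, phase $k$ costs at most $W_k(F_k-f_*)^2$. Lemma 1 yields $P_T\le13D^2$.

### 3.1 From the idealized run to Algorithm 1

This subsection is motivation only. Gradient steps at radius $r$ can produce item 3 only with an additional term $r$ on the right. They also risk a cost $r^2$ by overshooting. So the radii must be square-summable.

Expand starts from a small radius and enlarges it when $f$ decreases. The loop of probes then halves the radius until it is smaller than a move of the center, which pays for it.

One difficulty remains. The starting radii tend to zero, so late phases may need many dilations. After a dilation the value may drop so far that the query is of no use for item 3, although it still has a cost. This cannot happen at a point of $Q$. The normalized steps in line 2(d) make $K$ thin, so that a short hop reaches $Q$.

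## 4 Meta theorem: a bound in terms of discarded queries

Fix $T$. Rounds from the first zero subgradient onward cost nothing, so we assume $g_1,\dots,g_T\ne0$. Halt the algorithm just before query $T+1$. All calls of Probe and Expand are then finished except the last, whose "end" means the moment of halting. The last query of a finished call is its *closing* query.

Let $N$ be the number of phases begun, and let $c_k,\eta_k$ be the values of $c,\eta$ at the start of phase $k$. Put $c_{N+1}=c_{N+2}=x_*$ and $p_k=\|c_{k+1}-c_k\|$. Note that $c_{k+1}\in K$ throughout phase $k$. If phase $k$ has called Expand, at the point $y_k$ and with clock $W_k$, put
$$U_k=\sqrt{W_k}\,(f(y_k)-f_*).$$

**Theorem 2.** *Under Assumption 1, let $J_T$ be the largest number of queries discarded in one call of Expand. Then*
$$\sum_kU_k^2\lesssim D^2\qquad\text{and}\qquad P_T\lesssim(1+J_T)D^2.$$

The proof is in Appendix C and uses the next three lemmas, which are proved in Appendices A and B. Write $V=\sqrt W(F-f_*)$. We say that a pair $(z,r)$ is *certified* at a given moment if
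$$\sqrt W\,(F-m(u))\lesssim r+\|u-z\|\qquad\text{for all }u\in\Theta.$$

**Lemma 2.** *Consider a call $\mathrm{Probe}(c,r)$. Let $V_0$ be the value of $V$ at its start. Take $W,F,K$ at its end, and let $\pi=\operatorname{dist}(c,K)$.*

1. *Each queried point $x$ has $\operatorname{dist}(x,K)\le\pi+r$ and $\|x-c\|\le2(\pi+r)$. The non-closing queries cost at most $2(\pi+r)^2+2V_0^2$ in total.*
2. *If the call returns $y$, then $\sqrt W(f(y)-F)\le\sqrt2(\pi+r)$.*
3. *If it is finished and $\pi\le r$, then $(c,r)$ is certified at its end.*
4. *If it is finished and $(c,r)$ was certified at its start, then $(c,\pi+r)$ is certified at its end.*

**Lemma 3.** *Consider a call $\mathrm{Expand}(y,\varepsilon)$, and let $U=\sqrt{W_0}(f(y)-f_*)$.*

1. *At all times, $\|x-y\|\le250h$ and $\varepsilon\le h\le\varepsilon\vee2U\sqrt{1+J}$.*
2. *The total cost of the non-closing queries is $\lesssim h^2+(1+J)U^2$, with the final values of $h$ and $J$.*
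3. *If the call is finished, then $(y,h)$ is certified at its end.*
4. *A query is discarded only if it directly follows a dilation whose hop was refused.*

**Lemma 4.** *We have $\sum_{k\le N}(p_k^2+\eta_k^2)\lesssim D^2$.*

It remains to bound $J_T$. The next lemma says that $K$ is thin. Its proof, in Appendix B, is a perceptron argument [Nov62].

**Lemma 5.** *During line 2(c) of any phase, every $z\in\Theta$ satisfies*
$$\operatorname{dist}(z,Q)\le114\eta+10\|z-c\|/\sqrt n .$$

**Lemma 6.** *We have $J_T\lesssim\Lambda(\rho N_T)$. If $\Theta=\mathbb R^d$, then $J_T\lesssim\Lambda(\rho)$.*

*Proof.* Consider a call that discards $J\ge1$ queries, the first of them at radius $h=h_0$. The dilation after the $i$-th discarded query multiplies $h$ by at least $\sqrt{1+i}$. At a discarded query we have $2\Delta<\ell\le f(y)-f_*$, so $h\le U$. By Theorem 2, $U\lesssim D$. Therefore
$$J!\le(U/h_0)^2\lesssim(D/h_0)^2.\tag{3}$$

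The product $\beta\sqrt n$ starts at $\gamma_0$ and never decreases. Hence
$$\varepsilon\ge\eta\ge\gamma_0/n.\tag{4}$$
If $n>1$, an earlier epoch had $n/4$ phases, so $n\le4N$. Each finished phase makes at least two queries and at least quadruples $W$, so $N\le N_T$. Thus $h_0\ge\gamma_0/(4N_T)$, and (3) gives the first claim.

Now let $\Theta=\mathbb R^d$. Suppose that a dilation produces a point $x$ and a radius $h\le\gamma_0/250^2$. Then $h\ge2\varepsilon$, and $\varepsilon=\eta+\|y-c\|$. By Lemma 5, Lemma 3(1) and (4),
$$\operatorname{dist}(x,Q)\le114\varepsilon+2500\,h\sqrt{\varepsilon/\gamma_0}\le(81+10)\sqrt{\varepsilon h}.$$
So the hop is made. Lemma 3(4) then gives $h_0>\gamma_0/250^2$, and (3) proves the second claim. ∎

Theorem 1 follows from Theorem 2 and Lemma 6.

### 4.1 Applications: specific choices of weights

We take $\Theta=\mathbb R^d$. All three corollaries concern the same run of Algorithm 1. Indicator weights give the first.

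**Corollary 1.** *For every finite set $I$ of rounds,*
$$\sum_{t\in I}\big(f(x_t)-f_*\big)\lesssim D\sqrt{\Lambda(\rho)\sum_{t\in I}\|g_t\|^2}.$$

For $I=\{1,\dots,T\}$, this removes the logarithms of $\bar S$ from (1) and lowers $\log(2\rho)$ to $\Lambda(\rho)$. One may also take the rounds with $\|g_t\|\le L$, for any $L$. On those rounds the regret behaves as if $f$ were $L$-Lipschitz.

The next weights depend on the future. They replace each $\|g_t\|^2$ by a running harmonic mean, which a few large subgradients barely affect.

**Corollary 2.** *Let $H_t=\sum_{s\le t}\|g_s\|^{-2}$. Then*
$$\sum_{t\le T}\Big(\min_{s\le t}f(x_s)-f_*\Big)\lesssim D\sqrt{\Lambda(\rho)\sum_{t\le T}\frac t{H_t}}.$$

*Proof.* Bound the minimum at time $t$ by the average with weights $\|g_s\|^{-2}/H_t$. Summing over $t$ gives the weights $w_s=\|g_s\|^{-2}\sum_{t=s}^T1/H_t$. They satisfy
$$\sum_sw_s^2\|g_s\|^2=\sum_{t,t'\le T}\frac1{H_{t\vee t'}}=\sum_{t\le T}\frac{2t-1}{H_t}.\qquad∎$$

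Finally, we obtain guarantees that do not involve the observed subgradients.

**Corollary 3.** *Suppose that all subgradients satisfy $\|g\|\le L_0+L_1(f(x)-f_*)$, and let $\alpha>0$. Over the whole infinite run, the number of rounds with $f(x_t)-f_*\ge\alpha$ is $\lesssim\Lambda(\rho)D^2(L_1+L_0/\alpha)^2$.*

*Proof.* Each such round costs at least $(L_1+L_0/\alpha)^{-2}$. ∎

This covers the function $\sum_i\exp(\|x-a_i\|/\sigma_i)$ mentioned in [CGS23], with $L_1=1/\min_i\sigma_i$ and $L_0=L_1f_*$. For this function, $S_T$ can be exponential in $D$ from the first round on.

## 5 Lower bounds

Both results allow randomized algorithms. Here $x_1=0$, and $x_*$ is the minimizer closest to $x_1$. The proofs are in Appendix D.

**Theorem 3.** *For every large enough $\bar\rho$ and every algorithm that sees values and subgradients, there is a $1$-Lipschitz convex function on $\mathbb R$ with $\rho\le\bar\rho$ such that $\mathbb E[P_T]\gtrsim D^2\Lambda(\bar\rho)$ for all $T\ge\Lambda(\bar\rho)$.*

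Free AdaGrad and coin betting never read $f(x_t)$. The next theorem shows that Theorem 1 is out of reach for every algorithm of this kind.

**Theorem 4.** *For every $M$ there is a dimension $d$ with the following property. For every algorithm that sees only subgradients, there are a horizon $T$ and a $1$-Lipschitz convex function on $\mathbb R^d$, with $f_*=0$ and $1\le\|x_*\|\le\sqrt2$, such that $\mathbb E[P_T]>M$.*

## 6 Discussion

For a fixed convex function on $\mathbb R^d$, one trajectory can satisfy the AdaGrad bound for all weightings. The optimal factor is of order $\sqrt{\Lambda(\rho)}$, and attaining it requires function values. In particular, when $\gamma_0$ is of the order of $\|x_1-x_*\|$, not knowing $f_*$ costs only a universal constant.

**Limitations.**

**1)** Under constraints a hop may leave $\Theta$. We do not know whether $N_T$ can be removed in general.

**2)** Algorithm 1 stores all subgradients and projects onto $K$ a bounded number of times per call. Its constants are large and we have not tested it. It settles what is achievable, and is not a practical substitute for Free AdaGrad.

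**3)** Theorem 4 is proved by compactness and gives no rate in $T$. The growth it guarantees may be extremely slow.

**4)** We use exact values and subgradients, and do not treat stochastic oracles.

## Appendix A. Analysis of the two subroutines

In this appendix, $m$ is the model at the end of the call. If $\mathrm{Step}(b)$ with $b\ge0$ takes $x$ to $x^+$, then for all $u\in\Theta$,
$$\|x^+-u\|^2\le\|x-u\|^2+\frac{b^2-2b\,(f(x)-m(u))}{\|g\|^2}.\tag{5}$$

Let $H$ be the amount added to $W$ so far by the non-closing queries of the call. Then $H<W_0$. A closing query $x$, with subgradient $g$, falls into one of two cases.

- **Case A:** $\|g\|^{-2}\ge W_0/2$. Then $W\le5\|g\|^{-2}$. Since $F-m(u)\le f(x)-m(u)\le\|g\|\,\|x-u\|$, we get
$$\sqrt W(F-m(u))\le\sqrt5\,\|x-u\|.\tag{6}$$
- **Case B:** $\|g\|^{-2}<W_0/2$. Then $H>W_0/2$ and $W<5W_0/2$.

In both cases $\|g\|^{-2}\le W$, and $f(x)-F\le\|g\|\,\|x-u\|$ for $u\in K$. Therefore, with $K$ and $V$ taken at the end of the call,
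$$\text{the closing query costs at most }\big(\operatorname{dist}(x,K)+V\big)^2.\tag{7}$$

### Proof of Lemma 2

Let $e\ge0$ be the difference between $f(x)$ and the best value just after $x$ is queried. The step uses $b=e+\Delta$, so $b^2-2be=\Delta^2-e^2$. Also $f(x)\ge e+F$ for the final $F$.

Let $A$ and $B$ be the sums of $b/\|g\|^2$ and $e^2/\|g\|^2$ over the steps made so far. Sum (5) and use $\Delta^2H\le r^2$. At every moment of the call, and for all $u\in\Theta$,
$$\|x-u\|^2+B+2A\,(F-m(u))\le\|c-u\|^2+r^2.\tag{8}$$

(1) For $u=\operatorname{Proj}_K(c)$, this gives $\|x-u\|^2+B\le(\pi+r)^2$, and both distance bounds follow. Each query has $f(x)-f_*\le e+V_0/\sqrt{W_0}$. So the non-closing queries cost at most $2B+2V_0^2H/W_0$.

(2) The closing query has $e/\|g\|\le\|x-u\|$ for the same $u$. Hence the sum of $e^2/\|g\|^2$ over all queries of the call is at most $(\pi+r)^2$. If the call improved the best value, then $f(y)=F$. Otherwise $f(y)-F=\min e$. In both cases $(f(y)-F)^2(W-W_0)\le(\pi+r)^2$, and $W-W_0\ge W/2$.

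(3) In Case A, use (6) and part (1). In Case B, we have $2A\ge2\Delta H\ge r\sqrt{W_0}$, and (8) gives
$$2A\,(F-m(u))\le r^2+2\|x-c\|\,\|u-c\|\le r^2+8r\|u-c\|.$$
The claim follows because $W<5W_0/2$.

(4) In Case A, use (6) and part (1) again. In Case B, the difference $F-m(u)$ has not increased during the call, and $W$ has grown by a factor of at most $5/2$. ∎

### Proof of Lemma 3

Translate so that $y=0$. Let $B$ be the sum of $b^2/\|g\|^2$ over the steps so far. Let $\Xi$ be the sum, over the hops so far, of the length of the hop divided by the value of $h$ at that time. Put
$$G=\big(\sqrt{18H/W_0}+\Xi\big)h.$$
We claim that at every moment there is $A\ge\Delta H$ such that, for all $u\in\Theta$,
$$\|x\|^2-2\langle x,u\rangle+2A\,(f(y)-m(u))+B/2\le G^2+2\Xi h\|u\|.\tag{9}$$
Since $m(y)\le f(y)$, inequality (9) at $u=0$ implies
$$\|x\|^2+B/2\le G^2.\tag{10}$$
Initially (9) holds with $A=0$. We check that each operation preserves it.

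- *Step.* Here $\ell\le3\Delta-b$, so $b^2+2b\ell\le6\Delta b-b^2\le18\Delta^2-b^2/2$. Add $b/\|g\|^2\ge\Delta/\|g\|^2$ to $A$. By (5), the left side of (9) grows by at most $18\Delta^2/\|g\|^2$. The term $G^2$ grows by at least that much.
- *Dilation.* Multiply (9) by $\mu\ge2$, and add $\mu^2-\mu$ times the inequality $\|x\|^2\le G^2$. This gives (9) with $x,A,G,h$ all multiplied by $\mu$. Projecting onto $\Theta$ does not increase $\|x\|^2-2\langle x,u\rangle=\|x-u\|^2-\|u\|^2$.
- *Hop of length $\zeta$.* By (10), the left side grows by at most $2\zeta G+\zeta^2+2\zeta\|u\|$. Both $G$ and $\Xi h$ grow by $\zeta$, so the right side grows by exactly this amount.

After the $j$-th dilation we have $h\ge2^j\varepsilon$. Hence $\Xi\le100\sum_{j\ge1}2^{-j/2}<242$, and $G\le250h$.

(1) The first bound follows from (10). Initially $\varepsilon\le h\le\varepsilon\vee U$. A dilation increases $h$ to $2\sqrt{1+J}\sqrt{W_0}\,\ell\le2U\sqrt{1+J}$.

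(2) A query followed by a step has $f(x)-f_*\le b+U/\sqrt{W_0}$. These queries cost at most $2B+2U^2\le4G^2+2U^2$. A discarded query has $f(x)<f(y)$ and $\|g\|^{-2}<W_0$, so it costs at most $U^2$.

(3) In Case A, use (6) and part (1). In Case B, we have $2A\ge h\sqrt{W_0}$ and $W<5W_0/2$. Since $F\le f(y)$, the claim follows from (9), which gives
$$2A\,(F-m(u))\le G^2+2(G+\Xi h)\|u\|\lesssim h\,(h+\|u\|).$$

(4) Before each query, $f(y)-F\le\Delta$. Indeed, this holds initially, and a query with $\ell>\Delta$ is followed by a dilation that makes $\Delta\ge2\ell$.

The first query has $\ell=0$. A query after a hop lies in $Q\cap\Theta$, so it has $\ell\le f(y)-F\le\Delta$. Finally, consider a step from $x$ to $x^+$ that is not followed by a dilation. It has $b=2\Delta-\ell$ and length at most $b/\|g\|$. Hence $f(x^+)\ge f(x)-b=f(y)-2\Delta$. None of these queries is discarded. ∎

## Appendix B. Analysis of the centers

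Write $\hat g=g/\|g\|$, and let $c'=\operatorname{Proj}_K(c-\eta\hat g)$ be the result of line 2(d). Let $u\in K$. Then $\langle\hat g,c-u\rangle\ge0$, because $m(u)\le F\le f(c)$. The projection inequality and the bound $\|c-\eta\hat g-c'\|^2\ge\frac12\|c-c'\|^2-\eta^2$ give
$$\|c'-u\|^2+\tfrac12\|c'-c\|^2+2\eta\langle\hat g,c-u\rangle\le\|c-u\|^2+2\eta^2.$$
Sum over the finished phases of an epoch, and let $\bar c$ be the latest value of $c$. For every $u$ in the current $K$,
$$\|\bar c-u\|^2+\tfrac12\sum\|c'-c\|^2+2\eta\sum\langle\hat g,c-u\rangle\le\|o-u\|^2+2\beta^2.\tag{11}$$

### Proof of Lemma 4

Let $o_i,\beta_i$ be the parameters of epoch $i$. For the last, unfinished epoch, set $o_{i+1}=x_*$. Put $q_i=\|o_{i+1}-o_i\|$.

The projection inequality gives $\sum_iq_i^2\le D^2$. Since $\beta_{i+1}^2\le\beta_i^2/4+q_i^2$, we get
$$\sum_k\eta_k^2\le\sum_i\beta_i^2\le\tfrac43(\gamma_0^2+D^2)\le3D^2.$$

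In epoch $i$, every phase but the last has $p_k=\|c'-c\|$. The last has $p_k\le\|c'-c\|+\|\bar c-o_{i+1}\|$, where the first term is absent if the phase is unfinished. By (11) with $u=o_{i+1}$, the sum of $p_k^2$ over the epoch is at most $4(q_i^2+2\beta_i^2)$. Summing over $i$ proves the lemma. ∎

### Proof of Lemma 5

The point $c$ has been queried, so $c\in Q$. This settles the case $n=1$. Let $n>1$ and $z\notin Q$, so that $z\in K$. The set $Q$ contains each half-space $\{v:\langle g_s,v-x_s\rangle\ge0\}$. Hence
$$\zeta:=\operatorname{dist}(z,Q)\le\langle\hat g_s,x_s-z\rangle\qquad\text{for every past query }s.$$

Whenever $\operatorname{dist}(o,K)\le2\beta$ at the end of a phase, (11) with $u=\operatorname{Proj}_K(o)$ gives
$$\|\bar c-o\|\le(2+\sqrt6)\beta\le5\beta.\tag{12}$$

Consider the most recent epoch after which $n$ was quadrupled. Call its parameters $o'$, $\beta'$, $\eta'$ and $n'=n/4$. It ran all its $n'$ phases, and (12) held at its end. Applying (11) to that epoch with $u=z$, we get
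$$2n'\eta'\zeta\le2\beta'^2+\|o'-z\|^2-\|\bar c-z\|^2\le2\beta'^2+10\beta'\|z-o'\|.$$
Since $n'\eta'=\beta'\sqrt n/2$, this reads
$$\zeta\le\big(2\beta'+10\|z-o'\|\big)/\sqrt n.$$

At the end of that epoch, $o$ moved by at most $2\beta'$, and $\beta$ became $\beta'/2$. Each later move of $o$ equals the new value of $\beta$, and these values more than double. Hence $\beta'\le2\beta$ and $\|o-o'\|\le2\beta'+2\beta\le6\beta$.

The current center satisfies $\|c-o\|\le5\beta$, by (12) or because $c=o$. Therefore $\|z-o'\|\le\|z-c\|+11\beta$, and $\zeta\le(114\beta+10\|z-c\|)/\sqrt n$. ∎

## Appendix C. Proof of Theorem 2

**Each probe starts with $(c,r)$ certified.** For the very first probe, this follows from $\sqrt W(F-m(u))\le\|u-x_1\|$. For the first probe of a later phase, it follows from Lemma 3(3) and $r=h+\|c-y\|$. For the other probes, it follows from Lemma 2(3). None of these statements uses an earlier certificate, so the constants do not accumulate.

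**Bounding the $U_k$.** Let $N'\in\{N-1,N\}$ be the number of calls of Expand begun. Let $W_k,F_k,m_k$ be the state at the start of the $k$-th call. The preceding probe has $r<\pi\le p_k$. By Lemma 2, the pair $(c_k,p_k)$ is certified at that moment, and
$$\|y_k-c_k\|\le4p_k,\qquad\sqrt{W_k}\,(f(y_k)-F_k)\le3p_k.\tag{13}$$

Put $F_{N'+1}=f_*$. Then $m_k(c_{k+2})\le F_{k+1}$ for all $k\le N'$. Indeed, $c_{k+2}\in K$ throughout phase $k+1$ when $k<N'$, and $c_{N'+2}=x_*$. The certificate at $u=c_{k+2}$ gives
$$F_k-F_{k+1}\lesssim(p_k+p_{k+1})/\sqrt{W_k}.$$
Lemmas 1 and 4 yield $\sum_kW_k(F_k-f_*)^2\lesssim D^2$. With (13), this proves $\sum_kU_k^2\lesssim D^2$.

**Bounding the radii.** Let $h_k$ be the final radius of the $k$-th call of Expand. Its input satisfies $\varepsilon\le\eta_k+4p_k$. By Lemmas 3(1) and 4,
$$\sum_kh_k^2\lesssim(1+J_T)D^2.$$
The first probe of phase $1$ has radius $\gamma_0$, and the first probe of phase $k+1$ has radius at most $h_k+5p_k$. Radii are halved within a phase. So the radii $r_i$ of all the probes satisfy $\sum_ir_i^2\lesssim(1+J_T)D^2$.

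**Bounding $V$ at the start of the probes.** Let probe $i$ belong to phase $k$. If it is the last probe of that phase, put $u_i=c_{k+1}$. Otherwise put $u_i=\operatorname{Proj}_K(c_k)$, with $K$ taken at the end of the probe. Let $s_i=r_i+\|u_i-c_k\|$.

In the first case $s_i=r_i+p_k$, and in the second $s_i\le2r_i$. In both cases $r_i+\pi_i\le s_i$. It follows that
$$\sum_is_i^2\lesssim(1+J_T)D^2.$$

The point $u_i$ lies in $K$ at the start of probe $i+1$, and equals $x_*$ for the very last probe. Apply the certificate from the start of probe $i$ at $u=u_i$. It shows that the best value decreases by $\lesssim s_i/\sqrt W$ before the next probe starts, with $W$ taken at the start of probe $i$. For the very last probe, it gives the same bound on $F-f_*$. By Lemma 1, the sum of $V^2$ over the starts of all probes is $\lesssim(1+J_T)D^2$.

**Adding the costs.** The first query costs at most $D^2$. By Lemmas 2(1) and 3(2), the non-closing queries cost $\lesssim(1+J_T)D^2$ in total.

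For the closing queries we use (7). The distance to $K$ is at most $s_i$ for probe $i$, and at most $250h_k+5p_k$ for the $k$-th call of Expand. The value of $V$ at the end of a call is its value at the start of the next call, and we have bounded the sum of the squares of all these values. The closing queries therefore also cost $\lesssim(1+J_T)D^2$. ∎

## Appendix D. Proofs of the lower bounds

Both proofs use a quadratic variant of online bidding [CKNY08]. For $a>0$ let $\varphi_a(z)=\operatorname{dist}(z,[a,2a])$.

Fix an integer $\nu\ge2$ and put $\lambda=2\nu+8$. Draw $j\in\{1,\dots,\nu\}$ with probability $\lambda^{-2j}/Z$, where $Z$ is the normalizing constant. Then draw $a$ uniformly from $[\lambda^j,2\lambda^j]$.

**Lemma 7.** *Fix $z_1,\dots,z_\nu\in[-\infty,\infty]$. Let $\sigma$ be the first $i$ with $z_i\ge a$, or $\nu$ if there is none. Then*
$$\mathbb E\sum_{i\le\sigma}\varphi_a(z_i)^2\ge\frac{\nu-1}{32}\,\mathbb E[a^2].$$
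*By homogeneity, the same holds if $a$ is multiplied by a positive constant.*

*Proof.* Let $\sigma_j$ be the first $i$ with $z_i\ge\lambda^j/2$, or $\infty$ if there is none.

Suppose that $\sigma_j=\sigma_{j+1}<\infty$ for some $j\le\nu$. Then $z_{\sigma_j}\ge(\nu+4)\lambda^j$. When this $j$ is drawn, $\sigma=\sigma_j$ and the sum is at least $\nu^2\lambda^{2j}$.

Otherwise $\sigma_j\ge j$ for all $j\le\nu$. Whichever $j$ is drawn, the sum is then at least $(j-1)\lambda^{2j}/4$.

In both cases the expectation is at least $\nu(\nu-1)/(8Z)$, while $\mathbb E[a^2]\le4\nu/Z$. ∎

### Proof of Theorem 3

Take the largest $\nu$ with $2\lambda^\nu\le\bar\rho$. For large $\bar\rho$ we have $\nu\le\Lambda(\bar\rho)\lesssim\nu-1$. Multiply $a$ by $\gamma_0$, and let $f=\varphi_a-a$. Then $D=a\le\bar\rho\gamma_0$, and a query at $x$ costs $\varphi_a(x)^2$.

For $x<a$, the oracle returns the value $-x$ and the subgradient $-1$, whatever $a$ is. Fix the random seed of the algorithm. Its queries, up to and including the first one in $[a,\infty)$, follow a sequence that does not depend on $a$. Lemma 7 gives
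$$\mathbb E\Big[P_\nu-\frac{\nu-1}{32}a^2\Big]\ge0.$$
Averaging over the seed, we find a value of $a$ for which $\mathbb E[P_\nu]\ge\frac{\nu-1}{32}D^2$. ∎

### Proof of Theorem 4

**The instances.** Choose $\nu$ with $(\nu-1)/32>M$, and let $d=4\lambda^{2\nu}$. Let $a_1,\dots,a_d$ be independent copies of $a/(2\lambda^\nu)$, so that $1/d\le a_k^2\le1$. Let $\tau$ be the first $k$ with $a_1^2+\dots+a_k^2\ge1$. For $0<\theta<1$, put
$$f_\theta(x)=\max_{k\le\tau}\theta^k\varphi_{a_k}(x^{(k)}),$$
where $x^{(k)}$ is the $k$-th coordinate. This function is convex and $1$-Lipschitz, with minimum $0$. Its minimizer closest to the origin is $(a_1,\dots,a_\tau,0,\dots,0)$, whose norm lies in $[1,\sqrt2]$.

The oracle returns $0$ at minimizers. Elsewhere it returns $\pm\theta^ke_k$, where $k$ is the smallest index attaining the maximum, and the query then costs $\varphi_{a_k}(x^{(k)})^2$. We encode the answers by the symbols $0$ and $(k,\pm)$.

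Suppose that some algorithm has $\mathbb E[P_T]\le M$ for all $T$ on all these instances. For each $\theta$, we can fix its seed so that its total cost $P^\theta$ over the infinite run has expectation at most $M$ over $(a_k)$. The algorithm is then a map $X_\theta$ from finite words of symbols to $\mathbb R^d$.

**Passing to the limit.** There are countably many words. So along some sequence $\theta\to0$, the maps $X_\theta$ converge pointwise to a map $X$ with values in $[-\infty,\infty]^d$.

Define the *limit run* of $X$ as follows. A query $x$ is answered by $(k,\pm)$, where $k\le\tau$ is the first index with $x^{(k)}\notin[a_k,2a_k]$ and the sign gives the side. It costs $\varphi_{a_k}(x^{(k)})^2$. If there is no such index, the answer and the cost are $0$. Let $P$ be the total cost of the limit run.

Almost surely, no coordinate of any value of $X$ equals an endpoint $a_k$ or $2a_k$. We claim that then $P\le\liminf P^\theta$. We may assume that the right side is finite, and pass to a subsequence that attains it. We show by induction that each answer agrees with that of the limit run for small $\theta$, and that its cost converges.

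Suppose that the earlier answers agree, so that the current queries $x_\theta$ converge to the limit query $x$. If the limit answer is $0$, then $x_\theta$ is a minimizer for small $\theta$. If it is $(k,\pm)$, then for small $\theta$ the coordinates of $x_\theta$ before $k$ lie in their intervals. Moreover $\varphi_{a_k}(x_\theta^{(k)})\to\varphi_{a_k}(x^{(k)})>0$. An answer with a larger index would cost at least $\theta^{-2}\varphi_{a_k}(x_\theta^{(k)})^2\to\infty$, which is excluded. This proves the claim.

By Fatou's lemma, $\mathbb E[P]\le M$.

**The limit run receives the answer $0$ almost surely.** Suppose that $P<\infty$ and that $0$ never occurs. Let $k$ be the largest index that occurs infinitely often. Let $\omega$ be an initial word after which no larger index occurs, and let $q$ be a rational in $(a_k,2a_k)$.

After $\omega$, any query whose first $k-1$ coordinates lie in their intervals receives the answer $(k,\operatorname{sign}(x^{(k)}-q))$. Thus $(k,\omega,q)$ and $a_1,\dots,a_{k-1}$ determine the whole run.

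The costs tend to zero. So the upper limit of $x^{(k)}$ along the answers of index $k$ is $a_k$ or $2a_k$. Given $a_1,\dots,a_{k-1}$, this confines $a_k$ to a countable set, which has probability zero.

**Summing over the coordinates.** Condition on values of $a_1,\dots,a_{k-1}$ for which $\tau\ge k$. Call a query a *bid* if its first $k-1$ coordinates lie in their intervals.

Consider the run in which every bid is answered by $(k,-)$. It does not depend on $a_k$. Let $z_1,\dots,z_\nu$ be the $k$-th coordinates of its first $\nu$ bids, padded with zeros if there are fewer.

The limit run follows this run until the first bid with $x^{(k)}\ge a_k$. Such a bid exists almost surely, by the previous step. By Lemma 7, the answers of index $k$ have conditional expected cost at least $\frac{\nu-1}{32}\mathbb E[a_k^2]$. The event $\{\tau\ge k\}$ is independent of $a_k$, so
$$\mathbb E[P]\ge\frac{\nu-1}{32}\sum_{k\le d}\mathbb P(\tau\ge k)\,\mathbb E[a_k^2]=\frac{\nu-1}{32}\,\mathbb E\sum_{k\le\tau}a_k^2\ge\frac{\nu-1}{32}>M.$$
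This contradicts $\mathbb E[P]\le M$. ∎
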